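# Spatial prediction of a smooth function of rough mark boundaries: how much a non-regular parametric model improves prediction

Claude

*Autonomous unpublished manuscript*

We study a marked Poisson process of intensity of order $n$ in $[0,1]^d$. The marks follow a known local model whose support is bounded by $K\ge2$ hyperplanes, called edges. Near the $j$th edge the density behaves like the distance to that edge raised to the power $a_j-1$, where $1\le a_j<2$. The positions of the edges are unknown fields of Hölder smoothness $\alpha$. We predict a smooth function of these positions, with non-vanishing partial derivatives, whose own spatial smoothness is $\beta\ge\alpha$.

Let $a\le b$ be the two largest exponents. If all edges but one meet transversally, we prove that the minimax integrated squared error is
$$\big(t_n^{2-b}/n\big)^{2\beta/(2\beta+d)},\qquad t_n=\max\big\{n^{-\alpha/(a\alpha+d)},\,n^{-\beta/(b\beta+d)}\big\},$$
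up to constants when $K=2$ and up to a factor $\log n$ otherwise. No symmetry of the marks or linearity of the function is needed. The geometric condition cannot be omitted. For marks uniform on a simple polytope, the formula holds for all such functions and all $\alpha$ exactly when the polytope is a simplex.

*Keywords:* marked Poisson process, location-dependent marks, non-regular model, minimax rate, support boundary, unbiased estimation

*Classification:* 62M30, 62G05, 62C20

## 1. INTRODUCTION

In forestry and environmental surveys, the quantity to be mapped is often the output $m(x)=g(\theta(x))$ of a local model. The parameters $\theta(x)$ of the model vary in space and are seen only through marks recorded at scattered points. Mrkvička, Goreaud and Chadœuf [12] compared three ways of predicting $m$: (i) smoothing the observed variable of interest, (ii) interpolating the parameters and applying $g$, and (iii) applying locally the Uniformly Minimum Variance Unbiased (UMVU) estimator of the model. This is a statistical form of the question whether to calculate first or to interpolate first [19].

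When the parameters are moments and all fields are smooth, the three methods differ by constants. Much more is at stake for marks uniform between two unknown bounds, the model used for tree heights in [12]. For $N$ i.i.d. marks, the UMVU estimator of the mean has variance of order $N^{-2}$. For location-dependent marks it was found in [12] not to be robust, and a robust version gained little over (i). We ask how much of this non-regular gain any method can keep.

The question is hardest when the output is smoother than the parameters, as when the bounds fluctuate locally around a slowly varying mean. Method (i) then ignores the information at the edges of the support, while (ii) and (iii) ignore the smoothness of the output.

The rate for estimating a single boundary is classical [5, 6, 7, 9], and regression with a fixed non-regular error law is treated in [11]. The closest results concern integrals of one boundary at which the density jumps [4, 9]. For smoothness at most one, Reiß and Selk [13] and Reiß and Wahl [14] estimate linear and non-linear integrals without bias, by counting points below an upper bound of the boundary. We borrow that idea. Their lower bounds make the integrand rough, so they do not apply to a smooth output. Recent work on non-regular errors [2, 3, 21] deals with finite-dimensional parameters. For regular models, such as Gaussian or binary responses, rough nuisance fields can make a smooth target strictly harder to estimate than an ordinary regression function [8, 15, 20].

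We determine the minimax rate for a class of non-regular models that allows asymmetric and multivariate marks, unequal edges and non-linear outputs. The local model and the smoothness indices are assumed known. Under conditions (A1)–(A4) below, the rate has three features.

- It depends only on the two bluntest edges.
- It is faster than the classical non-parametric rate by a power of $n$, for every $\alpha>0$.
- It is reached, up to a logarithm, by interpolating the edges, correcting each mark with the local model, and interpolating again.

To our knowledge these rates are new. They are proved in Section 2. In Section 3 we remove the logarithm for two edges, which covers uniform marks and Beta marks with shape parameters in $[1,2)$. In Section 4 we show that the gain can disappear when the edges do not meet.

## 2. GENERAL CASE

### 2.1. Statistical framework

Let $X=(x_i)$ be a Poisson process in $W=[0,1]^d$ with intensity $n\lambda(x)$, where $0<\lambda_0\le\lambda\le\lambda_1$. Given $X$, the marks $l_i$ are independent, take values in an open set $\mathcal D\subset\mathbb R^k$, and have densities $f_{\theta(x_i)}$, where
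$$f_\theta(l)=w(l,\theta)\prod_{j=1}^K (z_j)_+^{a_j-1},\qquad z_j=y_j-\theta_j,\qquad y_j=\langle e_j,l\rangle. \tag{1}$$
Here $s_+^p$ means $s^p$ for $s>0$ and $0$ otherwise. The vectors $e_j\ne0$, the function $w$ and the exponents $1\le a_1\le\dots\le a_K<2$ are known, and $K\ge2$. We put $a=a_{K-1}$ and $b=a_K$.

The parameter lies in a compact box $\Theta\subset\mathbb R^K$ with non-empty interior, and $\Omega$ is an open neighbourhood of $\Theta$. We use the following conditions.

- **(A1)** $w$ is positive and $C^\infty$ on $\mathcal D\times\Omega$, and $w\le Ce^{-c|l|}$. The first and second $\theta$-derivatives of $\log w$ are bounded.
- **(A2)** For each $\theta\in\Theta$ and each $j$, some point of $\mathcal D$ has $z_j=0$ and $z_i>0$ for all $i\ne j$.
- **(A3)** For each $\theta\in\Theta$ there is a set $J$ of $K-1$ indices such that the $e_j$, $j\in J$, are linearly independent, and some point of $\mathcal D$ has $z_j=0$ for $j\in J$ and $z_j>0$ for the remaining index.
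- **(A4)** The known function $g$ is $C^\infty$ on $\Omega$, and none of its first partial derivatives vanishes on $\Theta$.

For $K=2$, (A3) follows from (A2). Conditions (A1)–(A3) hold for Beta marks on an unknown interval and for Dirichlet marks on a simplex with moving facets. They also hold for $K$ explanatory variables, each equal to a threshold $\theta_j$ plus an independent Gamma error. In these examples the shape parameters are the $a_j$.

Let $p$ be the largest integer smaller than $\gamma$. We write $\mathcal H(\gamma,L)$ for the functions on $W$ whose derivatives of orders $1,\dots,p$ are bounded by $L$ and whose derivatives of order $p$ are $(\gamma-p)$-Hölder with constant $L$. For $0<\alpha\le\beta$ and $L>0$, set
$$\mathcal F=\{\theta:W\to\Theta:\ \theta_1,\dots,\theta_K\in\mathcal H(\alpha,L),\ \ m=g\circ\theta\in\mathcal H(\beta,L)\}.$$
The minimax integrated mean squared error (IMSE) is
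$$R_n=\inf_{\hat m}\sup_{\theta\in\mathcal F}E\int_W(\hat m-m)^2\,\mathrm dx .$$
Define
$$\delta_n=n^{-\alpha/(a\alpha+d)},\qquad t_n=\max\{\delta_n,\,n^{-\beta/(b\beta+d)}\},\qquad \epsilon_n=\big(t_n^{2-b}/n\big)^{\beta/(2\beta+d)}. \tag{2}$$
Note that $n^{-\beta/(b\beta+d)}\le\epsilon_n\le t_n$.

**Theorem 2.1.** Under (A1)–(A4) there are constants $c,C>0$ such that, for large $n$,
$$c\,\epsilon_n^2\le R_n\le C\,\epsilon_n^2\log n .$$
The upper bound holds for the mean squared error at every point of $W$, with a predictor that uses only the bounds $\lambda_0,\lambda_1$ on $\lambda$. The lower bound does not require (A3).

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $x$, $\lambda$ or the field $\theta$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and we use the maximum norm for parameters. When $W$ is divided into cubes, their side is rounded to the reciprocal of an integer.

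We shall often use that, for $0<s,s'\le1$, $i\neq j$ and $\theta\in\Theta$,
$$cs^{a_j}\le P_\theta(z_j\le s)\le Cs^{a_j},\qquad P_\theta(z_i\le s,\ z_j\le s')\le Cs^{a_i}s'^{\,a_j}. \tag{3}$$
The lower bound follows from (A2) and compactness. The upper bounds follow by integrating (1). If $e_i$ and $e_j$ are parallel, then (A2) forces them to point in opposite directions with $\max(z_i,z_j)\ge c$, so the joint bound still holds. Summing over dyadic ranges of $z_j$ gives
$$E_\theta[\,1+z_j^{-2};\ z_j\ge s\,]\le Cs^{a_j-2}. \tag{4}$$

### 2.2. Correcting a single mark

Suppose that the edges are known to within $T$, and that $\mu$ is a guess of $g(\theta)$. We estimate the error of this guess from one mark, with a variance that tends to zero with $T$.

The construction is made for parameters near a fixed $\theta^0\in\Theta$. Finitely many such neighbourhoods cover $\Theta$, so all constants are uniform and all choices are measurable.

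Call a non-empty set $S$ of indices a *face* if it is a singleton or a subset of the set $J$ given by (A3) at $\theta^0$. By (A2), (A3) and linear independence, some point of $\mathcal D$ has $z_j=0$ for $j\in S$ and $z_j>0$ for $j\notin S$.

Complete $y_S=(y_j)_{j\in S}$ to linear coordinates on $\mathbb R^k$, and take a small coordinate box $B_S$ around this point. For $\theta$ near $\theta^0$, the density of $y_S$ on the event $\{l\in B_S\}$ is
$$w_S(y_S,\theta)\prod_{j\in S}(y_j-\theta_j)_+^{a_j-1},$$
where $w_S$ is smooth and positive.

For an *anchor* $\tau$ near $\theta^0$ and a multi-index $\nu$ whose support is a face $S$, put
$$U_\nu(l;\tau)=\frac{1_{B_S}(l)}{w_S(\tau_S,\tau)}\prod_{j\in S}\frac{(\tau_j-y_j)_+^{\nu_j-a_j}}{\mathrm B(a_j,\nu_j-a_j+1)},$$
where $\mathrm B$ is the Beta function. All the exponents $\nu_j-a_j$ exceed $-1$. Write $u=\tau-\theta$. The substitution $y_j=\theta_j+\zeta_ju_j$, $0<\zeta_j<1$, gives
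$$E_\theta U_\nu=\Phi_\nu(\tau,\theta)\prod_{j\in S}(u_j)_+^{\nu_j}, \tag{5}$$
where $\Phi_\nu$ is smooth near $(\theta^0,\theta^0)$ and $\Phi_\nu(\tau,\tau)=1$. We set $U_0=\Phi_0=1$, and write $\mathbf 1_j$ for the $j$th unit multi-index.

Formula (5) is Abel inversion of a power. For $a_j=1$ it is a local form of the classical unbiased estimation of truncation parameters [17]. The cancellation of successive Taylor coefficients in the next proof is analogous to higher-order orthogonalization in regular models [1, 22].

**Lemma 2.2.** Fix an integer $q\ge2$. For all small $T$, all $\vartheta\in\Theta$ and all $\mu$ with $|\mu-g(\vartheta)|\le T$, there is a function $\psi=\psi_{\vartheta,\mu,T}$ of one mark with the following property. If $\theta\in\Theta$, $|\theta-\vartheta|\le T$ and $\Delta=g(\theta)-\mu$, then
$$|E_\theta\psi-\Delta|\le C(T|\Delta|+T^q),\qquad E_\theta\psi^2\le CT^{2-b}.$$

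*Proof.* Take $\tau\in\vartheta+[T,2T]^K$ and put $u_0=g(\tau)-\mu$. Then $0\le u_j\le3T$ for $j\ge1$, and $|u_0|\le CT$. Consider
$$\psi_\tau=u_0-\sum_{j=1}^K\partial_jg(\tau)\,U_{\mathbf 1_j}+\sum_{2\le p+|\nu|<q}\kappa_{p\nu}(\tau)\,u_0^p\,U_\nu ,$$
where the last sum runs over $p\ge0$ and over $\nu$ supported in $J$. Let $M(\theta)$ be the smooth function obtained on replacing each $U_\nu$ by $(\tau-\theta)^\nu\Phi_\nu(\tau,\theta)$. By (5), $E_\theta\psi_\tau=M(\theta)$ for the parameters $\theta$ in the statement.

Let $\bar\theta$ be the point near $\tau$ with $\bar\theta_J=\tau_J-u_J$ and $g(\bar\theta)=g(\tau)-u_0=\mu$. By (A4), it is a smooth function of $(\tau,u_0,u_J)$, it equals $\tau$ when $(u_0,u_J)=0$, and $|\theta-\bar\theta|\le C|\Delta|$.

Regard $M(\bar\theta)$ as a function of $(u_0,u_J)$. If all the $\kappa_{p\nu}$ are zero, it vanishes to second order at the origin. The term $u_0^pU_\nu$ contributes the monomial $u_0^pu^\nu$ plus terms of higher degree. We can therefore choose the $\kappa_{p\nu}(\tau)$, degree by degree, as smooth functions of $\tau$ that cancel all Taylor coefficients of degree below $q$. Then $M(\bar\theta)=O(T^q)$.

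The gradient of $M-g$ is $O(T)$ at all points within $CT$ of $\tau$. Hence
$$M(\theta)-\Delta=(M-g)(\theta)-(M-g)(\bar\theta)+M(\bar\theta)=O(T|\Delta|+T^q).$$

Let $\psi$ be the average of $\psi_\tau$ over $\tau\in\vartheta+[T,2T]^K$. It satisfies the same bias bound. On the support of $f_\theta$, the average of $|U_\nu|$ is at most
$$C\,1_{B_S}\prod_{j\in S}T^{\nu_j-a_j}1\{z_j\le3T\}.$$
The second moment of this quantity is at most $C\prod_{j\in S}T^{2\nu_j-a_j}\le CT^{2-b}$. The terms with $\nu=0$ are $O(T)$. □

### 2.3. Prediction for position-dependent marks

**Interpolating the edges.** We use the linear programming estimator of a boundary, as in [5, 7].

**Lemma 2.3.** Let $\phi\in\mathcal H(\gamma,L)$. Divide a cube $Q\subset W$ of side $r$ into $N_0^d$ equal subcubes, where $N_0=N_0(\gamma,d)$ is large enough. Suppose that data $(x_i,Y_i)$ in $Q$ satisfy $Y_i\ge\phi(x_i)-\eta$, and that each subcube contains a point with $Y_i\le\phi(x_i)+\eta$.

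Then, among polynomials $P$ of degree less than $\gamma$ with $P(x_i)\le Y_i$ for all $i$, the integral $\int_QP$ has a maximizer. Every maximizer satisfies $\sup_Q|P-\phi|\le C(\eta+r^\gamma)$.

*Proof.* A Taylor polynomial of $\phi$, lowered by $\eta+Cr^\gamma$, is feasible. Call it $P_0$. Let $P$ be feasible with $\int_QP\ge\int_QP_0$, and put $D=P-P_0$. Then $\int_Q|D|\le2\int_QD_+$, and $D\le C(\eta+r^\gamma)$ at some point of each subcube. Equivalence of norms on polynomials gives
$$\sup_Q|D|\le Cr^{-d}\int_QD_+\le C(\eta+r^\gamma)+\frac{C}{N_0}\sup_Q|D| .$$
For large $N_0$ this bounds $D$. A maximizer then exists by compactness. □

When no maximizer exists, the estimator is set to zero.

**Lemma 2.4.** Let $T=C_1t_{n/\log n}$ with $C_1$ large enough. There is an estimator $\hat\theta:W\to\Theta$ such that, with probability at least $1-Cn^{-2}$,
$$\sup_W|\hat\theta-\theta|\le T,\qquad \sup_W|g(\hat\theta)-m|\le T. \tag{6}$$
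For $j<K$ there is also an estimator $\check\theta_j$ with $\sup_x\|\check\theta_j(x)-\theta_j(x)\|_p\le C_p\delta_n$ for every $p<\infty$.

*Proof.* For $j<K$, apply Lemma 2.3 to the values $y_j(l_i)$ on cubes of side $r$, and project the result on the $j$th side of $\Theta$. By (3), a given subcube contains no mark with $z_j\le\eta$ with probability at most $\exp(-cnr^d\eta^a)$, for $\eta\le1$.

The choice $r^\alpha=\delta_n$, $\eta=s\delta_n$ gives exponential tails in $s$, and defines $\check\theta_j$. The choice $r^\alpha=\delta^*:=\delta_{n/\log n}$, $\eta=C\delta^*$ defines $\hat\theta_j$. By a union bound, its uniform error is $O(\delta^*)$ with the required probability.

The last edge is estimated through $m$. Replacing $g$ by $-g$ if necessary, assume $\partial_Kg>0$. Let $\theta_K^{\max}$ be the upper end of the last side of $\Theta$, and put
$$Y_i=g\big(\hat\theta_1(x_i),\dots,\hat\theta_{K-1}(x_i),\ \min\{y_K(l_i),\theta_K^{\max}\}\big).$$
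On the preceding event,
$$-C\delta^*\le Y_i-m(x_i)\le C\delta^*+C\big(y_K(l_i)-\theta_K(x_i)\big).$$
Apply Lemma 2.3 to the $Y_i$, with $\gamma=\beta$ and $r=(\log n/n)^{1/(b\beta+d)}$. With the required probability, the resulting estimator $\tilde m$ has uniform error $O(t_{n/\log n})$.

Let $\hat\theta_K$ minimize $|g(\hat\theta_1,\dots,\hat\theta_{K-1},\cdot)-\tilde m|$ over the last side of $\Theta$. Since $\partial_Kg\ge c$, (6) follows. □

**Smoothing corrected marks.** For $t_n\le T\le1$, put $h=(T^{2-b}/n)^{1/(2\beta+d)}$. On each cube of side $h$, fit a polynomial of degree less than $\beta$ to responses $l_i^*$ by least squares. Use the fit only if the cube has at most $Cnh^d$ points and the Gram matrix of the rescaled monomials has smallest eigenvalue at least $cnh^d$. Otherwise use zero. Finally, project the value at $x$ on an interval that contains $m(x)$ and lies in a fixed bounded set.

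By Bernstein's inequality, the fit is discarded with probability at most $Ce^{-cnh^d}$, and $nh^d$ is at least a positive power of $n$. When the fit is used, its weights $\omega_i$ reproduce polynomials and satisfy $\sum|\omega_i|\le C$ and $\sum\omega_i^2\le C/(nh^d)$; see [18, Section 1.6].

Suppose that, given the positions and some earlier independent data, the $l_i^*$ are independent with means $m(x_i)+B(x_i)$ and variances $V(x_i)$. Here the functions $B$ and $V$ are determined by the earlier data. If $\sup_xEV(x)\le CT^{2-b}$, then Minkowski's inequality gives
$$\sup_x\|\hat m(x)-m(x)\|_2\le C\Big[\big(T^{2-b}/n\big)^{\beta/(2\beta+d)}+\sup_x\|B(x)\|_2\Big]. \tag{7}$$

**Proof of the upper bound in Theorem 2.1.** The window $T$ of Lemma 2.4 decreases like a power of $n$. Fix $q$ such that $T^q\le1/n$ for large $n$, and split the process by independent thinning into parts $0,1,\dots,q$.

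Compute $\hat\theta$ from part $0$, and put $\hat m_0=g(\hat\theta)$. For $p=1,\dots,q$, replace the marks of part $p$ by
$$l_i^*=\hat m_{p-1}(x_i)+\psi_{\hat\theta(x_i),\,\hat m_{p-1}(x_i),\,T}(l_i).$$
Smooth them and project on $[\hat m_0(x)-T,\hat m_0(x)+T]$. This defines $\hat m_p$.

Condition on a value of part $0$ for which (6) holds. Put $\rho_p=\sup_x\|\hat m_p(x)-m(x)\|_2$ and $\bar\epsilon=(T^{2-b}/n)^{\beta/(2\beta+d)}$. Lemma 2.2 and (7) give
$$\rho_0\le T,\qquad \rho_p\le C(\bar\epsilon+T\rho_{p-1}+T^q).$$
Hence $\rho_q\le C(\bar\epsilon+T^q)\le C\bar\epsilon$. The predictor is bounded, so the failure of (6) adds only $O(n^{-2})$ to the mean squared error.

Finally, $T\le Ct_n\log n$ and $2\beta(2-b)/(2\beta+d)<1$. Thus $\bar\epsilon^2\le C\epsilon_n^2\log n$. □

### 2.4. The lower bound

Fix an interior point $\theta^0$ of $\Theta$, and keep the first $K-2$ coordinates equal to those of $\theta^0$. In this subsection the last two edges are renamed $1$ and $2$, so that $a_1=a$ and $a_2=b$. Near $\theta^0$, the equation $g(\theta)=m$ reads $\theta_2=\Gamma(\theta_1,m)$. The function $\Gamma$ is smooth, and its partial derivatives $\Gamma_1$ and $\Gamma_m$ do not vanish.

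Write $\epsilon=\epsilon_n$, $\delta=\delta_n$ and $h=\epsilon^{1/\beta}$. In each cube of side $h$, place a rescaled copy $\phi_\kappa$ of a fixed smooth bump with values in $[0,1]$. Consider the outputs
$$m=g(\theta^0)+c_0\epsilon\sum_\kappa\iota_\kappa\phi_\kappa,\qquad \iota_\kappa\in\{0,1\}.$$
We give $\theta_1$ a distribution that does not depend on $m$, and put $\theta_2=\Gamma(\theta_1,m)$.

By Assouad's lemma [18, Theorem 2.12], $R_n\ge c\epsilon^2$ follows if changing one $\iota_\kappa$ changes the law of the data by at most $1/2$ in total variation. We prove this for small $c_0$.

**The case $t_n=n^{-\beta/(b\beta+d)}$.** Take $\theta_1$ constant. The fields belong to $\mathcal F$ for small $c_0$, since $\alpha\le\beta$.

Moving edge 2 by $s$ changes the law of one mark by $O(s^b)$ in squared Hellinger distance. To see this, use (3) for marks within $2s$ of the edge. For the other marks, differentiate $\sqrt{f_\theta}$ and use (4). The squared Hellinger distance for the whole process is therefore at most $Cnh^d(c_0\epsilon)^b\le Cc_0^b$, which suffices.

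**The case $t_n=\delta$.** For a fixed field $\theta_1$, the Fisher information about $m$ is infinite. We show that a random rough field reduces it, outside an event of small probability, to order $\delta^{b-2}$ per point.

*Step 1: the random field.* Divide $W$ into cubes $Q$ of side $r=\delta^{1/\alpha}$, with centres $x_Q$. Then $nr^d\asymp\delta^{-a}$. Also $r\le Ch$, because
$$h^{2\beta+d}\asymp r^{\alpha(2+a-b)+d}\ge r^{2\beta+d}.$$
Let $\varphi_Q$ be a rescaled smooth bump that equals one on $Q$ and is supported in the concentric cube $3Q$. For $v=(v_0,v')\in\mathbb R^{1+d}$, put $P_v(x)=v_0+\langle v',x-x_Q\rangle/r$. Define
$$\theta_1=\theta_1^0+c_1\delta\sum_Q\varphi_QP_{v_Q},$$
where the $v_Q$ are i.i.d. with a density $\pi$ whose square root is smooth and compactly supported.

The $C^\alpha$ norms of $\theta_1-\theta_1^0$ and $\theta_2-\theta_2^0$ are $O(c_0+c_1)$. So the fields belong to $\mathcal F$ for small $c_0$ and $c_1$. We fix $c_1$; the constants below do not depend on $c_0$.

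Join two neighbouring outputs by the path $m+s\dot m$, $0\le s\le1$, where $\dot m=c_0\epsilon\phi_\kappa$.

*Step 2: additional observations.* We reveal the order of magnitude of the distance from each mark to each of the two edges. This can only increase total variation distances.

Take a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{p\in\mathbb Z}\chi^2(2^pz)=1$ for $z>0$. For $\sigma\in\{\delta,\delta/2,\delta/4,\dots\}$, put $\chi_\sigma(z)=\chi(z/\sigma)$. Put $\chi_\infty(z)=\chi(z/(2\delta))$ for $z\le2\delta$, and $\chi_\infty(z)=1$ otherwise. Each mark receives two labels, with joint density
$$f_\theta(l,\sigma_1,\sigma_2)=f_\theta(l)\,\chi^2_{\sigma_1}(z_1)\,\chi^2_{\sigma_2}(z_2).$$
The square root of this density is smooth in $(\theta_1,\theta_2)$. Define
$$\ell_j=\partial_{\theta_j}\log f_\theta(l,\sigma_1,\sigma_2),\qquad \bar\sigma_j=\min(\sigma_j/\delta,1),\qquad N_j=\delta\bar\sigma_j|\ell_j| .$$
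The product $N_j\chi_{\sigma_j}(z_j)$ is bounded. So (3) gives, for each pair of labels,
$$E_\theta[(1+N_1+N_2)^2;\ \sigma_1,\sigma_2]\le C\min(\sigma_1,1)^a\min(\sigma_2,1)^b. \tag{8}$$

Let $\mathcal E$ be the event $\{\sigma_j=\infty\}$ or the event $\{\sigma_1=\sigma_2=\infty\}$. By (A1) and (4), both $E_\theta[\ell_j^2;\mathcal E]$ and $|\partial_{\theta_j}^2P_\theta(\mathcal E)|$ are at most $C\delta^{a_j-2}$. Moreover, $0\le1-P_\theta(\mathcal E)\le C\delta^a$. Taylor's formula with step $\delta^{1+(a-a_j)/2}$ then yields
$$|E_\theta[\ell_j;\mathcal E]|=|\partial_{\theta_j}P_\theta(\mathcal E)|\le C\delta^{(a+a_j)/2-1}.$$
Let $v=(v_Q)$, and let $\zeta$ be a bounded function of $x$, possibly depending on $v$. The formulas for the mean and variance of a Poisson sum give
$$E\Big[\Big(\sum_{x_i\in3Q}\zeta(x_i)\,\ell_{ij}\,1_{\mathcal E}(i)\Big)^2\,\Big|\,v\Big]\le C\delta^{a_j-a-2}. \tag{9}$$
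Here and below, an index $i$ refers to the $i$th mark.

*Step 3: cancelling the largest scores.* Given the positions, let $\mathcal L_s$ be the joint density of $v$ and the labelled marks. Let $V_Q\in\mathbb R^{1+d}$ depend on the data and smoothly on $v$. The integral of $\operatorname{div}_{v_Q}(V_Q\mathcal L_s)$ over $v$ is zero. Consequently
$$\partial_s\int\mathcal L_s\,\mathrm dv=\int\Big(\sum_QS_Q\Big)\mathcal L_s\,\mathrm dv, \tag{10}$$
where
$$S_Q=\frac{\operatorname{div}_{v_Q}V_Q+\langle V_Q,\nabla\log\pi(v_Q)\rangle}{c_1\delta}+\sum_{x_i\in3Q}\ \sum_{j=1}^2\eta_j(x_i)\,\ell_{ij},$$
$$\eta_1=\varphi_QP_{V_Q},\qquad \eta_2=\Gamma_1\varphi_QP_{V_Q}+\Gamma_m\dot m\,1_Q .$$
This freedom to share a score between latent variables is the device behind Stam's inequality [16]. We use it to remove the terms with the smallest labels.

Call $(i,j)$ a *contact* if $x_i\in3Q$ and $\sigma_{ij}<\infty$. Its *target* is $0$ if $j=1$, and $-(\Gamma_m/\Gamma_1)\dot m1_Q$ evaluated at $x_i$ if $j=2$. If $P_{V_Q}(x_i)$ equals the target, then $\eta_j(x_i)=0$.

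Order the contacts by increasing $\bar\sigma$, breaking ties by a fixed rule. Let $\bar\sigma_{(1)}\le\bar\sigma_{(2)}\le\bar\sigma_{(3)}$ be the first three values, with missing values set to one. Let $D$ be the distance between the positions of the first two contacts, divided by the diameter of $3Q$. Put $D=0$ if there are fewer than two contacts.

If edge 2 has no contact, take $V_Q=0$. Otherwise proceed as follows.

- If $D\bar\sigma_{(3)}\le\bar\sigma_{(2)}$, let $P_{V_Q}$ be constant and equal to the first target.
- If $D\bar\sigma_{(3)}>\bar\sigma_{(2)}$, let $P_{V_Q}$ interpolate the first two targets, with gradient parallel to the segment joining their positions.

The choice between these cases depends only on the labelled data, so $V_Q$ is smooth in $v$. With $Y=1/\max(\bar\sigma_{(2)},D\bar\sigma_{(3)})$, we have
$$|V_Q|+|\operatorname{div}_{v_Q}V_Q|\le Cc_0\epsilon Y,\qquad |\eta_j(x_i)|\le Cc_0\epsilon Y\bar\sigma_{ij}\ \text{ at every contact}. \tag{11}$$

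*Step 4: second moments.* Write $S_Q=S_Q^0+S_Q^1$, where
$$S_Q^0=\sum_{x_i\in Q,\ \sigma_{i2}=\infty}\Gamma_m\dot m(x_i)\,\ell_{i2}.$$
By (9), $E(S_Q^0)^2\le Cc_0^2\epsilon^2\delta^{b-a-2}$.

Call a mark in $3Q$ *near* if it has a contact. Let $M_2$ be the number of contacts with edge 2. By (11),
$$|S_Q^1|\le \frac{Cc_0\epsilon}{\delta}\,1\{M_2\ge1\}\,Y\,\big(1+|\nabla\log\pi(v_Q)|+\delta|F|\big)\prod_{i\text{ near}}(1+N_{i1}+N_{i2}). \tag{12}$$
Here $\langle V_Q,F\rangle$ is the contribution to $S_Q^1$ of the marks that are not near. Given $v$, the vector $F$ is independent of the near marks. By (9), $E[\delta^2|F|^2\mid v]\le C$.

If the first two contacts belong to different marks, then
$$Y^2\le\bar\sigma_{(2)}^{-3/2}(D\bar\sigma_{(3)})^{-1/2}\le D^{-1/2}\big(\bar\sigma_{(1)}\bar\sigma_{(2)}\bar\sigma_{(3)}\big)^{-3/4}.$$
If they belong to the same mark $i$, then $Y^2=\max(\bar\sigma_{i1},\bar\sigma_{i2})^{-2}$. If there are fewer than two contacts, then $Y=1$.

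Let $A_Q$ be the event that no mark in $3Q$ has both labels at most $1/n$. For a near mark, put
$$G=\big[(\bar\sigma_1\bar\sigma_2)^{-3/4}+\max(\bar\sigma_1,\bar\sigma_2)^{-2}\big]\,(1+N_1+N_2)^2\,1\{\max(\sigma_1,\sigma_2)>1/n\}.$$
Let $D_{ii'}$ denote the normalized distances between near marks. The bounds on $Y$ give
$$1_{A_Q}1\{M_2\ge1\}\,Y^2\prod_{i\text{ near}}(1+N_{i1}+N_{i2})^2\le M_2\Big(1+\sum_{i\ne i'}D_{ii'}^{-1/2}\Big)\prod_{i\text{ near}}G_i. \tag{13}$$
Since $a,b\ge1$, summing (8) over the dyadic labels gives
$$E_\theta[G;\ \sigma_j<\infty]\le C\delta^{a_j}+C\delta^{a+b}\log n\le C\delta^{a_j},\qquad j=1,2.$$

Given $v$, the near marks form a Poisson process, with intensity measure $\Lambda$, say. Weighting its law by $\prod G_i$ replaces $\Lambda$ by $G\Lambda$ and introduces the factor $\exp\int(G-1)\,\mathrm d\Lambda\le C$.

Under $G\Lambda$, the spatial intensity of near marks is at most $Cr^{-d}$, and that of contacts with edge 2 is at most $Cr^{-d}\delta^{b-a}$. The function $|x|^{-1/2}$ is locally integrable in every dimension. The multivariate Mecke formula [10, Theorem 4.4] therefore bounds the conditional expectation of (13) by $C\delta^{b-a}$.

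Combining this with (12), the variable $S_Q'=S_Q^0+1_{A_Q}S_Q^1$ satisfies
$$E(S_Q')^2\le Cc_0^2\epsilon^2\delta^{b-a-2}.$$

*Step 5: total variation.* Only the $O((h/r)^d)$ cubes that meet the support of $\dot m$ have $S_Q'\ne0$. The variables $S_Q'$ of two cubes more than $Cr$ apart are independent. Thus $S'=\sum_QS_Q'$ satisfies, uniformly in $s$,
$$\operatorname{var}_s(S')\le C(h/r)^dc_0^2\epsilon^2\delta^{b-a-2}\le Cc_0^2\,nh^d\epsilon^2\delta^{b-2}\le Cc_0^2 .$$

Let $A=\bigcap_QA_Q$. By (3), $P_s(A^c)\le C/n$. Let $B$ be any event determined by the labelled data. By (10) and Fubini's theorem, $s\mapsto P_s(A\cap B)$ is absolutely continuous, with derivative $E_s[S'1_{A\cap B}]$. Hence, for almost every $s$,
$$\Big|\frac{\mathrm d}{\mathrm ds}P_s(B\mid A)\Big|=\big|\operatorname{cov}_s(1_B,S'\mid A)\big|\le\Big(\frac{\operatorname{var}_s(S')}{P_s(A)}\Big)^{1/2}\le Cc_0 .$$
The total variation distance between $P_0$ and $P_1$ is therefore at most $Cc_0+C/n$. This is below $1/2$ for small $c_0$ and large $n$, and Theorem 2.1 is proved. □

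**Global comparison.** The usual error of method (i), when it is available, is of order $n^{-\beta/(2\beta+d)}$. Interpolating each edge separately and applying $g$ gives the order $n^{-\alpha/(b\alpha+d)}$. By (2), $\epsilon_n$ is always smaller than the first by a power of $n$. It is smaller than the second by a power of $n$ whenever $\alpha<\beta$.

The rate changes regime at
$$a+d/\alpha=b+d/\beta .$$
If the left side does not exceed the right, then $\epsilon_n=n^{-\beta/(b\beta+d)}$. This is the rate obtained when all edges but the bluntest are known. Otherwise the roughness of the edges costs a power of $n$.

## 3. EXAMPLE WHEN THERE ARE TWO EDGES

Beta marks on $[A(x),B(x)]$, with shape parameters $1\le a\le b<2$, have the form (1) with $\theta=(A,-B)$. We take the ranges of $A$ and $B$ to be disjoint. Uniform marks correspond to $a=b=1$. Condition (A4) holds for the mean, the variance and every interior quantile. For positive marks it also holds for every moment.

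For two edges the logarithm in Theorem 2.1 can be removed. It arose because Lemma 2.2 needs a window that contains the true parameter with high probability.

**Single mark case.** On a level curve of $g$, each edge determines the other. The same clipped coordinate can thus be estimated from either edge. The difference of the two estimates is nearly centred on the level curve, even if the window misses the true parameter.

**Lemma 3.1.** Let $K=2$ and fix $q\ge2$. For all $\vartheta\in\Theta$ and all small $T$, there is a function $\psi=\psi_{\vartheta,T}$ with the following property. For every $\theta\in\Theta$, with $\xi=|\theta-\vartheta|$ and $\Delta=g(\theta)-g(\vartheta)$,
$$|E_\theta\psi-\Delta|\le C|\Delta|\,(T+\xi/T)+C(T+\xi)^q,\qquad E_\theta\psi^2\le CT^{-b}(T+\xi)^2 .$$

*Proof.* Suppose first that $\xi$ is below a small constant, and put $\rho=T+\xi$. Parametrize the level curve through $\vartheta$ by its first coordinate, as $s\mapsto\tau(s)$. Both coordinates of $\tau(s)$ have non-zero derivatives.

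Define $s_j$ by $\tau_j(s_j)=\theta_j$, for $j=1,2$. Then
$$|\theta-\tau(s_j)|\le C|\Delta|,\qquad \Delta=g(s_1,\theta_2)-g(s_2,\theta_2)=(s_1-s_2)\big(\partial_1g(\vartheta)+O(\xi)\big). \tag{14}$$

Take an anchor $\tau(s)$ with $|s-\vartheta_1|\le2T$. The variable $u_j$ is a local coordinate on the curve. Working degree by degree, we can therefore choose bounded coefficients $\kappa_p$ such that
$$M_j(\theta)=\sum_{p=1}^{q-1}\kappa_p\,u_j^p\,\Phi_{p\mathbf 1_j}(\tau(s),\theta)$$
satisfies $M_j(\tau(s'))=s'-s+O(|s'-s|^q)$. The derivative of $M_j$ in the other coordinate of $\theta$ is $O(|u_j|)$. By (5) and (14), the statistic $H_j(s)=\sum_p\kappa_pU_{p\mathbf 1_j}(\cdot\,;\tau(s))$ has
$$E_\theta H_j(s)=(s_j-s)\,1\{\theta_j<\tau_j(s)\}+O(\rho|\Delta|+\rho^q).$$

Let $s^\pm=\vartheta_1\pm\zeta$ with $\zeta\in[T,2T]$, and let $\Pi$ be the projection on $[s^-,s^+]$. Put
$$Z_j=\begin{cases}s^++H_j(s^+)-H_j(s^-)&\text{if }\tau_j\text{ increases},\\ s^-+H_j(s^-)-H_j(s^+)&\text{if }\tau_j\text{ decreases}.\end{cases}$$
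In both cases $E_\theta Z_j=\Pi(s_j)+O(\rho|\Delta|+\rho^q)$.

Define $\psi$ as the average of $\partial_1g(\vartheta)(Z_1-Z_2)$ over $\zeta\in[T,2T]$. We have
$$|\Pi(s_1)-\Pi(s_2)-(s_1-s_2)|\le|s_1-s_2|\,1\{\max_j|s_j-\vartheta_1|>T\}\le C|\Delta|\,\xi/T .$$
Together with (14), this proves the bias bound.

After averaging, the terms with $p=1$ are bounded by $CT^{1-a_j}$, and those with $p\ge2$ by $C\rho^{p-a_j}$. All of them vanish unless $z_j\le C\rho$. The constant term of $\psi$ is $O(T)$. By (3),
$$E_\theta\psi^2\le C\sum_jT^{2-2a_j}\rho^{a_j}+C\rho^2\le CT^{-b}\rho^2 .$$

If $\xi$ exceeds the small constant, both claims follow from $|\psi|\le CT^{1-b}$ and $E_\theta|\psi|\le C$. The last bound holds because $f_\theta$ is bounded on the boxes $B_S$ and the singularities of the $U_\nu$ are integrable. □

**Location-dependent case.**

**Theorem 3.2.** Let $K=2$, and assume (A1), (A2) and (A4). Then, for all $d\ge1$ and $0<\alpha\le\beta$,
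$$R_n\asymp\epsilon_n^2 .$$

*Proof.* Only the upper bound remains. Let $\Xi_n$ be the larger of $1$ and
$$\epsilon_n^{-1}\inf_{\hat m}\ \sup_{\theta\in\mathcal F,\ \lambda,\ x}\|\hat m(x)-m(x)\|_2 .$$
Theorem 2.1 gives $\Xi_n\le C\sqrt{\log n}$. We show that $\Xi_n$ is bounded, letting $n$ range over large real numbers.

Fix $q\ge2$ such that $(t_n\log n)^q\le1/n$ for large $n$, and put $N=2q+3$. Split a process of intensity $Nn\lambda$ into $N$ independent parts of intensity $n\lambda$.

On each of $2q+1$ parts, compute a predictor with pointwise root mean squared error at most $2\Xi_n\epsilon_n$. Let $\mu(x)$ be their median, projected on $g(\Theta)$. Then
$$P(|\mu(x)-m(x)|>s\,\Xi_n\epsilon_n)\le Cs^{-2q-2},$$
so that $\|\mu(x)-m(x)\|_{2q}\le C\Xi_n\epsilon_n$.

On a further part, compute the estimator $\check\theta_1$ of Lemma 2.4. Let $\vartheta(x)$ be the point of $\Theta\cap\{g=\mu(x)\}$ whose first coordinate is closest to $\check\theta_1(x)$.

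This level set contains a point within $C|\mu(x)-m(x)|$ of $\theta(x)$. By (A4), one is reached by moving from $\theta(x)$ towards the corner of $\Theta$ at which $g$ is largest or smallest. It follows that
$$|\vartheta-\theta|\le C\big(|\check\theta_1-\theta_1|+|\mu-m|\big),\qquad \|\vartheta(x)-\theta(x)\|_{2q}\le C\Xi_nt_n .$$

Put $T=\Lambda\Xi_nt_n$, with a constant $\Lambda\ge1$. On the last part, smooth the corrected marks $\mu(x_i)+\psi_{\vartheta(x_i),T}(l_i)$ and project on $g(\Theta)$. By Lemma 3.1 and the Cauchy–Schwarz inequality, (7) applies with
$$EV(x)\le CT^{2-b},\qquad \|B(x)\|_2\le C\,\Xi_n\epsilon_n(T+\Lambda^{-1})+CT^q .$$
We have $(2-b)\beta/(2\beta+d)\le1/2$ and $\epsilon_{Nn}\ge c\epsilon_n$. Hence, for large $n$,
$$\Xi_{Nn}\le C_2\big(\sqrt{\Lambda\Xi_n}+\Xi_n(T+\Lambda^{-1})+1\big),$$
where $C_2\ge1$ does not depend on $\Lambda$.

Take $\Lambda=8C_2$. Since $T\to0$, we obtain $\Xi_{Nn}\le\Xi_n/2+C$ for all $n\ge n_0$. As $\Xi_n$ is bounded on $[n_0,Nn_0]$, it is bounded on $[n_0,\infty)$. □

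Table 1 shows the size of the gain for planar data and an output of smoothness two.

| Marks | $\alpha$ | direct smoothing | plug-in of edges | minimax |
|---|---|---|---|---|
| uniform | $1$ | $2/3$ | $2/3$ | $8/9$ |
| uniform | $2$ | $2/3$ | $1$ | $1$ |
| Beta$(1,3/2)$ | $1$ | $2/3$ | $4/7$ | $7/9$ |
| Beta$(1,3/2)$ | $4/3$ | $2/3$ | $2/3$ | $4/5$ |

**Tab. 1.** Exponents $\rho$ in the IMSE order $n^{-\rho}$, for $d=\beta=2$.

## 4. EXAMPLE WHEN THE EDGES DO NOT MEET

In Lemma 2.2, interactions between parameters are estimated from marks that lie close to several edges at once. Without such marks, even a constant output can be harder to estimate than an ordinary regression function.

The proof below hides different outputs behind equal mixtures, as in the lower bounds of [15, 20]. The mixtures are made equal by antisymmetrization.

**Theorem 4.1.** Assume (A1) and (A2), with all $a_j=1$ and $w(l,\theta)=w_0(l)/Z(\theta)$. Let $\theta^0$ be an interior point of $\Theta$. Suppose that the polytope $\{l:y_j\ge\theta^0_j\text{ for all }j\}$ is bounded and that none of its points lies on $K-1$ edges.

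Then there is a polynomial $g$ satisfying (A4) such that, for all $0<\alpha\le\beta$ and large $n$,
$$R_n\ge c\,n^{-3K(K-1)\alpha}.$$
This holds even if $m$ is known to be constant.

*Proof.* By (A2), the hypothesis implies $K\ge3$. Write $u=\theta-\theta^0$ and take
$$g(\theta)=\sum_ju_j+\kappa\prod_{i<j}(u_j-u_i).$$
Condition (A4) holds if $\kappa>0$ is small.

For small $t>0$, let $u^*$ have coordinates $t(j-(K+1)/2)$, $j=1,\dots,K$. Let $\mathcal O_+$ and $\mathcal O_-$ be the sets of even and odd permutations of $u^*$. Then $g(\theta^0+u)=\pm\Delta$ on $\mathcal O_\pm$, where $\Delta=ct^{K(K-1)/2}$.

By compactness, there is $\eta>0$ with the following property. For each $l$, either some $y_j$ is below $\theta_j^0-\eta$, or at most $K-2$ indices satisfy $y_j\le\theta_j^0+\eta$. So for fixed $l$ and $|u|\le\eta$, the indicator
$$I(l,u)=1\{y_j>\theta^0_j+u_j\text{ for all }j\}$$
is independent of at least two coordinates of $u$. Exchanging those two coordinates maps $\mathcal O_+$ onto $\mathcal O_-$. Therefore
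$$\sum_{u\in\mathcal O_+}I(l,u)=\sum_{u\in\mathcal O_-}I(l,u)\qquad\text{for every }l.$$
Draw $u$ from $\mathcal O_\pm$ with probabilities proportional to $Z(\theta^0+u)$. The two resulting mixtures of the densities $f_{\theta^0+u}$ are proportional, and hence equal.

Divide $W$ into cubes $Q$ of side $r=c'n^{-2}$. Let $\varphi_Q$ be a smooth cut-off, supported in $Q$, that equals one except within distance $c'r/n$ of the boundary of $Q$. Under the hypothesis $\pm$, draw independent vectors $u_Q$ from $\mathcal O_\pm$ as above. Put
$$u_j(x)=\sum_Q\varphi_Q(x)\,u_{Q,j}\quad\text{for }j<K,$$
and determine $u_K(x)$ from the equation $g=\pm\Delta$. Then $u(x)=u_Q$ wherever $\varphi_Q(x)=1$. For $t=c''n^{-3\alpha}$ with $c''$ small, these fields belong to $\mathcal F$.

If $c'$ is small, then with probability at least $1/2$ no cube contains two points and every point lies where some $\varphi_Q$ equals one. This event depends only on the positions. On it, the marks have the same law under both hypotheses. The Bayes risk is therefore at least $\Delta^2/2$. □

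Consider marks uniform on a simple polytope in $\mathbb R^k$, all of whose $K$ facets move. If the polytope is a simplex, then $K-1$ facets meet at each vertex, and Theorem 2.1 applies to every output satisfying (A4).

Otherwise $K\ge k+2$, while no point lies on more than $k$ facets, so Theorem 4.1 applies. For its output and small $\alpha$, not even the classical IMSE $n^{-2\beta/(2\beta+d)}$ is attainable. Thus the gain holds for every such output on an interval or a triangle, but it can fail on a rectangle.

## 5. CONCLUSIONS

Under (A1)–(A4), a non-regular local model improves spatial prediction by a power of the sample size, for every positive Hölder smoothness of its parameters. The rate is that of an ordinary regression with $n\,t_n^{b-2}$ observations, exactly for two edges and up to a logarithm for more. The lack of robustness of the midrange observed in [12] is therefore no barrier to a gain in rate, although rough edges can remove part of the i.i.d. gain.

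The predictor combines the two orders of calculation and interpolation. A first interpolation locates the edges. The model then turns each mark into a nearly unbiased observation of the output, with small variance. A further interpolation uses the smoothness of the output.

Our results are asymptotic, and they assume that the local model and the smoothness indices are known. We do not know whether a logarithmic factor is needed for $K\ge3$. We have also not determined the exact rate in the setting of Section 4.
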